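\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\Po}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Exact recovery of piecewise polynomials from a polynomial projection, without smoothness or boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bendory, Dekel and Feuer showed that Total Variation (TV) minimization recovers a spline of degree $r$ with separated knots from its projection onto the polynomials of degree $N$, provided that the spline has maximal smoothness and its boundary values are known. We remove both assumptions. Splines with knots of multiplicity at most $m$, including discontinuous ones, are recovered from the projection alone at Chebyshev separation $4\pi\max(m,m_0)/(N-r)$, where $m_0$ is an absolute constant. No method can succeed below $2\pi m/(N-r+2m)$. The dual polynomials are obtained by steering a linear differential equation and solving a weighted $\bar\partial$-problem.
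\end{abstract}

\section{Introduction}

A spectral method returns a polynomial, even when the function it approximates is only piecewise smooth. As a model for the post-processing of such output, Bendory, Dekel and Feuer \cite{BDF} studied the recovery of a spline of degree $r$ from its $L^2[-1,1]$ projection onto $V_N$, the polynomials of degree at most $N$. They proved that TV minimization is exact when $N\ge128$ and the knots are $4\pi/N$ apart in the Chebyshev metric. De Castro and Mijoule \cite{dCM} extended the analysis to noisy data. Both papers rest on the trigonometric theory of Cand\`es and Fernandez-Granda \cite{CFG}, whose constant $4\pi$ was later lowered to $2.52\pi$ for $N\ge1000$ \cite{FG}.

These spline results assume that only the $r$-th derivative jumps at a knot, and that the derivatives at $\pm1$ are supplied with the data. At a shock or an interface, however, a function and its derivatives usually jump together, and high derivatives at the boundary are seldom known. Simultaneous jumps have been treated by algebraic methods of Prony type \cite{Eck,VMB,Kv,BY}. We know of no earlier guarantee for their exact recovery by TV minimization. Here we prove one, which needs no boundary values and whose separation has the optimal order in the multiplicity of the knots.

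\begin{definition}
A finite set $X=\{x_j\}\subset(-1,1)$ is $\Delta$-separated if the points $t_j=\arccos x_j$ lie in $[\Delta/2,\pi-\Delta/2]$ and are at mutual distance at least $\Delta$.
\end{definition}

The condition of \cite{BDF} is the case $\Delta=4\pi/N$. We first consider a \emph{spike train of order $m$},
\begin{equation}\label{eq:train}
\Lambda=\sum_j\sum_{k=0}^{m-1}c_{jk}\,\delta_{x_j}^{(k)},\qquad c_{jk}\in\C,
\end{equation}
of which only the values $\langle\Lambda,P\rangle$, $P\in V_n$, are known. The $m$ coefficients at a point have to be measured in a suitable norm. For $0\le k<m$ and $\ell>0$ put
\[
\omega_k=\pi(2k-m+1),\qquad A_k(\zeta)=\prod_{l\ne k}(\zeta-i\omega_l),\qquad
\D_\ell Q=\Big(A_k\big(\ell\tfrac{d}{dt}\big)Q\Big)_{k=0}^{m-1}.
\]
We write $\D=\D_\ell$ for the choice
\begin{equation}\label{eq:ell}
\ell=\frac{5\pi m}{4(n+1)} .
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm on $\C^m$ and $a\cdot b=\sum_ka_kb_k$. For $m=1$ we have $\D Q=Q$, and for $m=2$ we have $|\D Q|^2=2\pi^2|Q|^2+2\ell^2|Q'|^2$.

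The $A_k$ form a basis of $V_{m-1}$, and $\sin t_j\ne0$. Hence there are unique vectors $a_j\in\C^m$ such that $\langle\Lambda,\phi\rangle=\sum_j\D(\phi\circ\cos)(t_j)\cdot a_j$ for all smooth $\phi$. Thus $\Lambda$ and the vector measure $\mu_\Lambda=\sum_ja_j\delta_{t_j}$ determine each other.

\begin{definition}
Let $\mathcal M$ be the space of $\C^m$-valued Borel measures on $[0,\pi]$. The TV norm of $\mu\in\mathcal M$ is $\|\mu\|_{TV}=\sup\sum_k|\mu(B_k)|$, over all finite Borel partitions $\{B_k\}$ of $[0,\pi]$.
\end{definition}

\begin{theorem}\label{th:spikes}
There is an absolute constant $m_0$ with the following property. Let $n\ge0$, and let $\Lambda$ be a spike train of order $m$ on a $\Delta$-separated set. Suppose that
\begin{equation}\label{eq:sep}
m\ge m_0\ \text{ and }\ \Delta\ge\frac{4\pi m}{n+1},
\qquad\text{or}\qquad
m=1\ \text{ and }\ \Delta>\frac{2.52\pi}{n+1}.
\end{equation}
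Then $\mu_\Lambda$ is the unique solution of
\begin{equation}\label{eq:TV}
\min_{\mu\in\mathcal M}\|\mu\|_{TV}\quad\text{subject to}\quad
\int\D(P\circ\cos)\cdot d\mu=\langle\Lambda,P\rangle\quad\text{for all }P\in V_n .
\end{equation}
\end{theorem}

A spike train of order $m$ is also one of every higher order. So every $m\ge1$ is covered at separation $4\pi\max(m,m_0)/(n+1)$, by the program of order $\max(m,m_0)$. The first alternative in \eqref{eq:sep} is the main contribution. Our proof gives a very large $m_0$, which we have not estimated. The constant in the second alternative is that of \cite{FG}; we only extend it to all degrees.

Vector TV norms were used in \cite{FG} for several signals with a common support, and a Euclidean norm couples a spike with its derivative in the grid-based method of \cite{PP}. The new difficulty here is that all $m$ components of the dual certificate are derivatives of a single polynomial.

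We turn to splines. Let $\mathcal S_{r,m}(X)$ consist of the complex piecewise polynomials of degree at most $r$ on $[-1,1]$, with knots in $X$, that belong to $C^{r-m}$. For $m>r$ no continuity is required. The splines of \cite{BDF} are those with $m=1$.

\begin{theorem}\label{th:main}
Let $0\le d\le r+1$ and $n=N-r-1+2d\ge0$. Assume that
\begin{enumerate}
\item[(i)] $f\in\mathcal S_{r,m}(X)$, where $X$ is $\Delta$-separated and \eqref{eq:sep} holds;
\item[(ii)] the projection of $f$ onto $V_N$ and the values $f^{(k)}(\pm1)$, $0\le k<d$, are known.
\end{enumerate}
Then $f$ is recovered exactly by one minimization \eqref{eq:TV}, followed by integration.

In particular, for $N>r$ and any $m\ge1$, every $f\in\mathcal S_{r,m}(X)$ is recovered from its projection alone if $X$ is $4\pi\max(m,m_0)/(N-r)$-separated.
\end{theorem}

The case $m=1$, $d=r$ contains the spline theorem of \cite{BDF}. The case $m\ge r+1$, $d=0$ covers arbitrary piecewise polynomials with no boundary information. For $m_0\le m\le r+1$, the next result shows that our separation is within a factor $2+4m/(n+1)$ of what any method requires.

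\begin{theorem}\label{th:lower}
Let $d$ and $n$ be as above, let $1\le m\le r+1$, and let $0<\Delta<2\pi m/(n+1+2m)$. There are $\Delta$-separated sets $X,\tilde X$ and distinct splines $f\in\mathcal S_{r,m}(X)$, $\tilde f\in\mathcal S_{r,m}(\tilde X)$ with the same data (ii).
\end{theorem}

Section 2 constructs the dual polynomials. Section 3 deduces the three theorems. Section 4 recasts \eqref{eq:TV} as a semidefinite program and explains why two simpler objectives fail.

\section{Dual interpolating polynomials}

We use the vector form of the duality principle of \cite{CFG,dCG,BDF}.

\begin{theorem}\label{th:dual}
Suppose that for all unit vectors $v_j\in\C^m$ there is $P\in V_n$ such that $\Phi=\D(P\circ\cos)$ satisfies $\Phi(t_j)=v_j$, and $|\Phi|<1$ on the rest of $[0,\pi]$. Then $\mu_\Lambda$ is the unique solution of \eqref{eq:TV}.
\end{theorem}

\begin{proof}
Let $\mu_\Lambda+h$ be feasible with $h\ne0$. Write $h=h_0+h_1$, where $h_0$ is the restriction of $h$ to $\{t_j\}$. Choose $v_j$ with $v_j\cdot h(\{t_j\})=|h(\{t_j\})|$. Feasibility gives $\|h_0\|_{TV}=-\int\Phi\cdot dh_1$. Hence $h_1\ne0$ and $\|h_0\|_{TV}<\|h_1\|_{TV}$. Therefore
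$\|\mu_\Lambda+h\|_{TV}\ge\|\mu_\Lambda\|_{TV}-\|h_0\|_{TV}+\|h_1\|_{TV}>\|\mu_\Lambda\|_{TV}$.
\end{proof}

The rest of this section proves the following existence theorem, stated in the variable $s=t/\ell$.

\begin{theorem}\label{th:trig}
Let $m\ge m_0$. Let $s_j\in\R$ and unit vectors $v_j\in\C^m$, $j\in\mathbb Z$, satisfy
\[
s_{j+1}-s_j\ge3.2,\qquad s_{j+J}=s_j+L,\qquad v_{j+J}=v_j
\]
for some $J\ge1$ and $L>0$. There is an $L$-periodic trigonometric polynomial $q$, with angular frequencies of modulus less than $5\pi m/4$, such that $\D_1q(s_j)=v_j$ and $|\D_1q|<1$ at all other real points.
\end{theorem}

Here is the plan. The vector $Y=\D_1q$ solves a linear differential equation with one scalar input $g$. We write down a smooth input that makes $|Y|<1$ on both sides of each node $s_j$, and then approximate it by a band-limited one. The margin $1-|Y|$ can be exponentially small in $m$ on a whole interval, so the approximation error must be small relative to that margin. We achieve this with a subharmonic weight adapted to the vectors $v_j$. Correcting smooth interpolants by weighted $\bar\partial$-estimates is a classical technique; see for example \cite{BO}.

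We write $\nu=m-1$ and $y=\operatorname{Im}z$. The letters $C,c$ denote positive absolute constants, and $\eps$ denotes a quantity of the form $Ce^{-c\nu}$. All three may change from line to line, so $\eps$ absorbs powers of $\nu$. None of them depends on the nodes, the period or the vectors. For $v\in\C^m$ let
\[
b_v(z)=\sum_{k=0}^{\nu}v_ke^{i\omega_kz}.
\]
Then $|b_v|$ has period $1$ and $\int_0^1|b_v|^2=|v|^2$.

\subsection{The profile of a vector}

Let $\nu\ge1$ and $|v|=1$. Choose $\xi\in[0,1)$ at which $|b_v|$ is maximal, so that $|b_v(\xi)|\ge1$, and put $\theta=\pi(z-\xi)$. Since $b_v$ is a homogeneous polynomial of degree $\nu$ in $\cos\theta$ and $\sin\theta$, we have $b_v(z)=b_v(\xi)\prod_{k=1}^\nu(\cos\theta-\zeta_k\sin\theta)$ with $\zeta_k\in\C$. Define
\[
B(z)=\prod_{k=1}^\nu\big(\cos\theta-(\Re\zeta_k)\sin\theta\big).
\]
On $\R$ we have $|B|\le\min(1,|b_v|)$, and $|B|=1$ on $\xi+\mathbb Z$. Each factor is a multiple of a real translate of $\sin\pi z$. Together with the Phragm\'en--Lindel\"of principle this gives
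\begin{equation}\label{eq:B}
|B(\Re z)|\le|B(z)|\le e^{\pi\nu|y|}.
\end{equation}
The \emph{profile} of $v$ is
\[
M(s)=\max\{|B(u)|:u\text{ between $0$ and $s$}\},\qquad p=\nu^{-1}\log M .
\]
The function $p$ is nonpositive and integrable, and it vanishes outside $(\xi-1,\xi)$. Let
\[
\Po p(z)=\frac1\pi\int_\R\frac{|y|\,p(u)}{|z-u|^2}\,du,
\]
extended by $p$ on $\R$. This is a continuous map from $\C$ to $[-\infty,0]$.

\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item[(a)] $\pi|y|+\Po p(z)$ is subharmonic on $\C$.
\item[(b)] For $|s|>1$ we have $\Po p(s+iy)\ge-\frac\pi4\varphi(s)|y|$, where $\varphi(s)=1-\sqrt{1-s^{-2}}$.
\item[(c)] If $0<|s|\le1$ and $z$ is within $|s|/\nu^2$ of the segment between $0$ and $s$, then $e^{\nu\Po p(z)}\le CM(s)$.
\item[(d)] If $0<|s|\le1$, then $\int_0^su\,|b_v(u)|^2du\ge c\,\nu^{-4}s^2M(s)^2>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $V(z)=\max\{\nu^{-1}\log|B(z)|,\,p(\Re z)\}$. Where the first term attains the maximum, $V$ inherits the sub-mean inequality from it. At any other point, \eqref{eq:B} gives $M(\Re z)>|B(\Re z)|$, so $V$ is locally constant. Thus $V$ is subharmonic. Moreover $V\le\pi|y|$ everywhere and $V=p$ on $\R$. Poisson majorization in each half-plane yields
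\begin{equation}\label{eq:V}
V\le\pi|y|+\Po p .
\end{equation}
The right side is harmonic off $\R$ and equals $V$ on $\R$, so it is subharmonic.

(b) The substitution $w=\cot\pi(u-\xi)$ gives
\begin{equation}\label{eq:mass}
\int_{\xi-1}^{\xi}\frac{-\log|B(u)|}{\sin^2\pi(u-\xi)}\,du
=\frac1\pi\sum_{k=1}^\nu\lim_{R\to\infty}\int_{-R}^R\log\frac{\sqrt{1+w^2}}{|w-\Re\zeta_k|}\,dw=\nu .
\end{equation}
For $\alpha>0$ the set $I_\alpha=\{p<-\alpha\}$ is empty, or is a subinterval of $(\xi-1,\xi)$ containing $0$. Let $h_\alpha<1$ be its length. By the partial fraction expansion of the tangent,
\[
\int_{I_\alpha}\frac{du}{\sin^2\pi(u-\xi)}\ge\frac2\pi\tan\frac{\pi h_\alpha}2\ge\frac8{\pi^2}\,\frac{h_\alpha}{1-h_\alpha^2}.
\]
Since $|p|\le-\nu^{-1}\log|B|$, integration in $\alpha$ and \eqref{eq:mass} give $\int_0^\infty h_\alpha(1-h_\alpha^2)^{-1}d\alpha\le\pi^2/8$. For $|s|>1$ and $0\le h<1$ we have $(1-h^2)/(|s|-h)\le2|s|-2\sqrt{s^2-1}$. Therefore
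\[
\int\frac{|p(u)|}{(s-u)^2}\,du\le\int_0^\infty\frac{h_\alpha\,d\alpha}{|s|(|s|-h_\alpha)}
\le2\varphi(s)\int_0^\infty\frac{h_\alpha\,d\alpha}{1-h_\alpha^2}\le\frac{\pi^2}4\varphi(s),
\]
which implies (b).

(c) Let $I$ be the segment and $h=|s|$ its length. The function $B(s/2+u)^2+B(s/2-u)^2$ is a polynomial of degree at most $2\nu$ in $\sin\pi u$. It is bounded by $2M(s)^2$ when $|\sin\pi u|\le\sin(\pi h/2)$, and $\sin(\pi h/2)\ge h$. Apply Chebyshev's growth inequality, with $T_{2\nu}(1+a)\le e^{2\nu\sqrt{2a}}$. It shows that $|B|\le2M(s)e^{3\nu\sqrt{\rho/h}}$ at real points within distance $\rho$ of $I$. Hence, for all $s'\in I$ and $u\in\R$,
\[
\nu p(u)\le\log\big(2M(s)\big)+3\nu\sqrt{|u-s'|/h}.
\]
For $y>0$ the Poisson integral of $|u-s'|^{1/2}$ is $\sqrt2\,\Re\sqrt{-i(z-s')}\le\sqrt{2|z-s'|}$. Choosing $s'$ with $|z-s'|\le h/\nu^2$ proves (c).

(d) By (c) and \eqref{eq:V}, $|B|\le CM(s)$ within distance $h/\nu^2$ of $I$. Cauchy's estimate gives $|B'|\le C\nu^2M(s)/h$ on $I$. So $|b_v|\ge|B|\ge M(s)/2$ on a subinterval of $I$ of length $ch/\nu^2$, and (d) follows.
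\end{proof}

\subsection{A subharmonic weight}

Let $\tau=\pi+0.95\,\pi/4$, so that $\tau<5\pi/4$.

\begin{lemma}\label{lem:weight}
For any profiles $p_j$, the function $w(z)=\tau|y|+\sum_j\Po p_j(z-s_j)$ is subharmonic on $\C$. If $\Re z$ is at distance at least $13/12$ from all nodes, then $w(z)\ge(\pi+\frac1{100})|y|$.
\end{lemma}

\begin{proof}
The series converges by Lemma \ref{lem:profile}(b). Consider any set of nodes, all at distance at least $13/12$ from a point $s$. We claim that $\sum\varphi(s-s_j)\le0.93$ over this set. The function $\varphi$ is convex and decreasing on $(1,\infty)$, and the distances to the nearest such node on each side add up to at least $3.2$. These two nodes therefore contribute at most $\varphi(13/12)+\varphi(2)<0.75$. Since $\varphi(u)\le0.54\,u^{-2}$ for $u\ge2$, the others contribute at most $1.08\sum_{k\ge1}(3.2k)^{-2}<0.18$. This proves the claim. The lower bound for $w$ follows from Lemma \ref{lem:profile}(b), because $0.02\,\pi/4>1/100$.

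Off $\R$ the function $w$ is harmonic. Fix a real point and a nearest node $s_j$. All other nodes are at distance at least $1.6$. By the claim, $(\tau-\pi)|y|+\sum_{l\ne j}\Po p_l(z-s_l)$ is nonnegative near our point and vanishes on the real axis there, so it is subharmonic there. Now add the subharmonic function $\pi|y|+\Po p_j(z-s_j)$.
\end{proof}

From now on $\nu$ is large. Let $M_j$ be the profile of $v_j$, chosen periodically in $j$, and let $w$ be the corresponding weight. Let $w_*$ be the weight obtained by using the degree-one function $B(z)=\sin\pi z$ at every node; its profile is at most $\pi|s|$. Then $W=\nu w+2w_*$ is subharmonic, and the two lemmas give
\begin{align}
W(z)&\le\tau(\nu+2)|y|&&\text{for all }z,\label{eq:W1}\\
W(z)&\ge(\pi+\tfrac1{100})(\nu+2)|y|&&\text{if }|\Re z-s_j|\ge\tfrac{13}{12}\text{ for all }j,\label{eq:W2}\\
e^{W(z)}&\le Cs^2M_j(s)&&\text{if }0<|s|\le1\text{ and }|z-s_j-s|\le|s|/\nu^2.\label{eq:W3}
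\end{align}

\subsection{Band-limited approximation}

Put $\gamma=1/200$ and $K(z)=a_\nu\big(\sin(\gamma z)/(\gamma z)\big)^{2\nu}$, where $a_\nu\le C\nu$ is chosen so that $\int_\R K=1$. The continuous function $|\sin(\gamma z)/(\gamma z)|e^{-\gamma|y|}$ is less than $1$ for $z\ne0$, and is $O(1/|z|)$. Hence
\begin{equation}\label{eq:K}
|K(z)|\le\eps(1+|z|)^{-2}e^{\nu|y|/100}\qquad(|z|\ge\gamma).
\end{equation}
Let $I_0=[-1.08,1.08]$ and $I_1=[1.1,2.1]$. For $k=0,1$ fix a smooth $\chi_k:\R\to[0,1]$ that equals $1$ within distance $\gamma$ of $I_k$ and vanishes at distance $2\gamma$ or more. Take $\chi_0$ even. Set $\tau'=\tau(\nu+2)+5$, which is less than $5\pi m/4$ for large $m$.

\begin{lemma}\label{lem:approx}
Fix $j$, $k\in\{0,1\}$, and a function $h$ supported in $I_k$ with $|h|\le1$. For $\beta\in\C^m$ let $F=(h*K)\,b_\beta$. There is an entire function $G$, depending linearly on $\beta$, such that $E(z)=G(z)-\chi_k(\Re z-s_j)F(z-s_j)$ satisfies
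\begin{align}
|E(z)|&\le\eps|\beta|(1+|z-s_j|)^{-3}e^{\tau'|y|}&&(z\in\C),\label{eq:E1}\\
|E(s_l+s)|&\le\eps|\beta|(1+|s_l-s_j|)^{-3}\,|s|M_l(s)&&(l\in\mathbb Z,\ 0<|s|\le1).\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
Translate so that $s_j=0$. It suffices to treat the coordinate vectors $\beta$ and extend linearly, since this costs only a factor $\sqrt m$. Write $\chi(z)=\chi_k(\Re z)$ and $\psi(z)=(\sin z/z)^5$. We have $|\psi|\ge c$ for $|\Re z|\le3$, and $|\psi(z)|\le C(1+|z|)^{-5}e^{5|y|}$ everywhere.

The smooth function $H=F\,\bar\partial\chi/\psi$ is supported in two vertical strips. They lie in $|\Re z|\le3$, at distance at least $\gamma$ from $I_k$ and at least $1.085>13/12$ from every node. By \eqref{eq:K} and \eqref{eq:W2},
\[
|H(z)|\le\eps\,e^{(\pi+1/100)\nu|y|}\le\eps\,e^{W(z)-2\pi|y|}
\]
on these strips. Since $W$ is subharmonic, H\"ormander's theorem \cite[Theorem 4.4.2]{Hor} provides a solution of $\bar\partial U=H$ with
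\[
\int_\C|U|^2e^{-2W}(1+|z|^2)^{-2}\le\int_\C|H|^2e^{-2W}\le\eps^2 .
\]
Then $G=\chi F-\psi U$ is entire, and $E=-\psi U$.

On the disc $D$ with centre $z$ and radius $\rho$, the Cauchy--Pompeiu formula gives
\[
|U(z)|\le C\rho^{-1}\|U\|_{L^2(D)}+C\rho\sup_D|H| .
\]
With $\rho=1/\nu$ and \eqref{eq:W1} we get $|U(z)|\le\eps(1+|z|^2)e^{\tau(\nu+2)|y|}$, which proves \eqref{eq:E1}. For $z=s_l+s$ take $\rho=|s|/\nu^2$. Then $H=0$ on $D$, and \eqref{eq:W3} gives $|U(z)|\le\eps\,\nu^2|s|^{-1}(1+s_l^2)\,s^2M_l(s)$. This proves \eqref{eq:E2}.
\end{proof}

\subsection{Proof of Theorem \ref{th:trig}}

\emph{Step 1: the differential equation.}
Let $\Omega=\operatorname{diag}(\omega_k)$, $\mathbf e=(1,\dots,1)^T$ and $\mathbf e(s)=e^{-i\Omega s}\mathbf e$. Consider
\begin{equation}\label{eq:ode}
Y'=i\Omega Y+g\,\mathbf e .
\end{equation}
It suffices to find an $L$-periodic trigonometric polynomial $g$ with frequencies in $[-\tau',\tau']$, and a solution with $Y(s_j)=v_j$ and $|Y|<1$ elsewhere. Indeed, $Y$ is then $L$-periodic by uniqueness for the initial value problem. Comparing Fourier coefficients shows that its frequencies also lie in $[-\tau',\tau']$. Put $q=\sum_lY_l/A_l(i\omega_l)$. By \eqref{eq:ode} we have $A_k(\frac d{ds})Y_l=A_l(\frac d{ds})Y_k$. Lagrange's identity $\sum_lA_l/A_l(i\omega_l)=1$ then gives $\D_1q=Y$.

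For a compactly supported weight $\phi\ge0$ define $T[\phi]=\int\phi(s)\,\mathbf e(s)\mathbf e(s)^*\,ds$. Since $b_v(s)=\mathbf e(s)^*v$,
\[
T[\phi]v=\int\phi(s)b_v(s)\mathbf e(s)\,ds,\qquad v^*T[\phi]v=\int\phi\,|b_v|^2 .
\]
So the spectrum of $T[\phi]$ lies between the infimum and the supremum of the periodization $\sum_{k\in\mathbb Z}\phi(\cdot+k)$.

\medskip\noindent\emph{Step 2: the input.}
Let $\lambda=\one_{[0,1]}*K$, whose periodization equals $1$, and set
\[
\kappa(s)=\chi_0(s)\big(\lambda(s)-\lambda(s+1)\big),\qquad\eta(s)=\chi_1(s)\lambda(s-1.1).
\]
These functions are supported in $[-1.09,1.09]$ and $[1.09,2.11]$ respectively. The kernel $K$ is even and decreasing on $[0,3]$, so $\kappa$ is odd and $0\le\kappa\le\lambda$ on $(0,\infty)$. Moreover
\begin{equation}\label{eq:kappa}
\kappa(s)=\int_{-s}^sK-\int_{1-s}^{1+s}K\ge\frac s3\qquad(0\le s\le1).
\end{equation}
Indeed, for $s\le1/2$, monotonicity and \eqref{eq:K} show that the first integral is at least $2s(1-\eps)$ and the second is at most $2s\eps$. For $s\ge1/2$ the corresponding bounds are $1-\eps$ and $1/2$.

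By \eqref{eq:K} again, $\kappa(s)+\kappa(s+1)\ge\lambda(s)-\eps\ge1/2-\eps$ on $[0,1]$, and the periodization of $\eta$ lies in $[1-\eps,1]$. Thus $T_\pm=T[\,|\kappa|\one_{\{\pm s>0\}}]$ and $S=T[\eta]$ satisfy
\begin{equation}\label{eq:T}
0.4\,I\le T_\pm\le I,\qquad(1-\eps)I\le S\le I .
\end{equation}

Let $\beta=(\beta_j)$ be a $J$-periodic sequence in $\C^m$, with $\|\beta\|=\max_j|\beta_j|$, and put
\[
g_0(s)=\sum_j\big(-\kappa\,b_{v_j}+\eta\,b_{\beta_j}\big)(s-s_j).
\]
Apply Lemma \ref{lem:approx} to the two terms of each $j$ in one period, with $h=\one_{[-1,0]}-\one_{[0,1]}$ and $h=\one_{I_1}$. Let $g$ be the sum of the resulting entire functions and all their translates by $L\mathbb Z$. By \eqref{eq:E1} the series converges locally uniformly, and $g$ is entire, $L$-periodic and $O(e^{\tau'|y|})$. Hence $g$ is a trigonometric polynomial with frequencies in $[-\tau',\tau']$.

The error $E=g-g_0$ is affine in $\beta$. Summing \eqref{eq:E1} and \eqref{eq:E2} over the nodes gives
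\begin{equation}\label{eq:E}
\int_{s_j}^{s_{j+1}}|E|\le\eps(1+\|\beta\|),\qquad
|E(s_j+s)|\le\eps(1+\|\beta\|)\,|s|M_j(s)\quad(0<|s|\le1).
\end{equation}
The linear part of $E$ obeys the same bounds with $\|\beta\|$ in place of $1+\|\beta\|$.

\medskip\noindent\emph{Step 3: interpolation.}
The solution of \eqref{eq:ode} with $Y(s_j)=v_j$ is $Y(s_j+s)=e^{i\Omega s}Z_j(s)$, where
\[
Z_j(s)=v_j+\int_0^sg(s_j+u)\,\mathbf e(u)\,du .
\]
Let $d_j=s_{j+1}-s_j$ and $R_j(s)=\int_0^sE(s_j+u)\mathbf e(u)\,du$, and put
\[
v_j^+=(I-T_+)v_j,\qquad v_j^-=e^{-i\Omega d_j}(I-T_-)v_{j+1}.
\]
By \eqref{eq:T}, $|v_j^\pm|\le0.6$. This solution takes the value $v_{j+1}$ at $s_{j+1}$ exactly when
\begin{equation}\label{eq:match}
\beta_j=S^{-1}\big(v_j^--v_j^+-R_j(d_j)\big).
\end{equation}
By \eqref{eq:T} and \eqref{eq:E}, the right side is a contraction of the ball $\|\beta\|\le2$ into itself. Take $\beta$ to be its fixed point. Then one solution $Y$ satisfies $Y(s_j)=v_j$ for all $j$. Also $|\beta_j-(v_j^--v_j^+)|\le\eps$, and $|R_j|\le\eps$ on $[-1.09,d_j]$.

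\medskip\noindent\emph{Step 4: the bound near a node.}
Let $0<s\le1.09$, and write $T=T[\kappa\one_{(0,s)}]$ and $\sigma=v_j^*Tv_j$. Then
\[
Z_j(s)=(I-T)v_j+R_j(s),\qquad0\le T\le I,\qquad|(I-T)v_j|^2\le1-\sigma .
\]
Suppose first that $s\le1$, and let $\varrho^2=\int_0^s|E(s_j+u)|^2\kappa(u)^{-1}du$. By \eqref{eq:kappa}, \eqref{eq:E} and Lemma \ref{lem:profile}(d),
\[
\varrho^2\le\eps\,s^2M_j(s)^2,\qquad\sigma\ge c\,\nu^{-4}s^2M_j(s)^2>0 .
\]
So $\varrho\le\sqrt\sigma/3$ for large $\nu$. For every $a\in\C^m$, the Cauchy--Schwarz inequality gives
\[
|a^*R_j(s)|=\Big|\int_0^sE(s_j+u)\,\overline{b_a(u)}\,du\Big|\le\varrho\,(a^*Ta)^{1/2}.
\]
Hence $|R_j(s)|\le\varrho$. For $a=(I-T)v_j$ we have $a^*Ta\le\sigma$, and therefore
\[
|Z_j(s)|^2\le1-\sigma+2\varrho\sqrt\sigma+\varrho^2\le1-\tfrac29\sigma<1 .
\]
If $1\le s\le1.09$, then $\sigma\ge c\nu^{-4}$ because $M_j(1)=1$. So $|Z_j(s)|\le\sqrt{1-c\nu^{-4}}+\eps<1$. For $-1.09\le s<0$ the same argument applies with $T=T[\,|\kappa|\one_{(s,0)}]$.

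\medskip\noindent\emph{Step 5: the bound between nodes.}
Let $1.09\le s\le d_j-1.09$ and $S_s=T[\eta\one_{(0,s)}]$, so that $0\le S_s\le I$. Then $Z_j(s)=v_j^++S_s\beta_j+R_j(s)$ is within $\eps$ of $(I-S_s)v_j^++S_sv_j^-$. Since $(I-S_s)^2+S_s^2\le I$,
\[
|Z_j(s)|\le\big(|v_j^+|^2+|v_j^-|^2\big)^{1/2}+\eps\le0.6\sqrt2+\eps<1 .
\]
As $|Y(s_j+s)|=|Z_j(s)|$, we have $|Y|<1$ off the nodes. We have imposed finitely many lower bounds on $\nu$, all absolute, and these define $m_0$. \qed

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{th:spikes}}

We use the reflection argument of \cite{BDF}. We may assume that $X$ is nonempty. The set $\mathcal T=\{\pm t_j\}+2\pi\mathbb Z$ has gaps at least $\Delta$. Define a unitary involution by $(\mathcal Rv)_k=(-1)^{m-1}v_{m-1-k}$. Since $\omega_{m-1-k}=-\omega_k$,
\begin{equation}\label{eq:reflect}
\D[Q(-\,\cdot)](t)=\mathcal R\,\D Q(-t).
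\end{equation}
Given unit vectors $v_j$, prescribe $v_j$ at $t_j$ and $\mathcal Rv_j$ at $-t_j$, periodically. We claim that there is a trigonometric polynomial $\tilde Q$ of degree at most $n$ such that $\D\tilde Q$ takes these values and $|\D\tilde Q|<1$ off $\mathcal T$.

If $m\ge m_0$, then $\mathcal T/\ell$ has gaps at least $\Delta/\ell\ge16/5$, by \eqref{eq:ell} and \eqref{eq:sep}. Apply Theorem \ref{th:trig} with $L=2\pi/\ell$ and put $\tilde Q(t)=q(t/\ell)$. Its frequencies are integers of modulus less than $5\pi m/(4\ell)=n+1$.

If $m=1$, we use \cite[Proposition 2.3]{FG}. It states that for $n'\ge1000$, any unimodular data on a $2.52\pi/n'$-separated subset of $\R/2\pi\mathbb Z$ are interpolated by a trigonometric polynomial of degree at most $n'$ whose modulus is less than $1$ elsewhere. For a large integer $k$ this applies to $\mathcal T/k$ with $n'=k(n+1)-1$. Average the resulting polynomial over translations by multiples of $2\pi/k$. The average has the form $\tilde Q(kt)$ with $\deg\tilde Q\le n$, and $\tilde Q$ is as claimed.

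The even polynomial $\frac12(\tilde Q(t)+\tilde Q(-t))$ equals $P(\cos t)$ for some $P\in V_n$. By \eqref{eq:reflect} and the triangle inequality, $P$ satisfies the hypothesis of Theorem \ref{th:dual}. \qed

\subsection{Proof of Theorem \ref{th:main}}

On $(-1,1)$ the distribution
\[
\Lambda=(1-x^2)^{r+1-d}f^{(r+1)}
\]
is a spike train of order $m$ on $X$. For $P\in V_n$ put $\phi=(1-x^2)^{r+1-d}P$. Integration by parts gives
\[
\langle\Lambda,P\rangle=\sum_{k=0}^r(-1)^{r-k}\Big[f^{(k)}\phi^{(r-k)}\Big]_{-1}^1+(-1)^{r+1}\int_{-1}^1f\,\phi^{(r+1)}\,dx .
\]
The terms with $k\ge d$ vanish, because $\phi$ has zeros of order $r+1-d$ at $\pm1$. The other boundary terms are known. The integral is known because $\deg\phi^{(r+1)}\le n+r+1-2d=N$.

Thus the data determine the constraints in \eqref{eq:TV}, and Theorem \ref{th:spikes} recovers $\Lambda$. Dividing by the weight and integrating, we obtain $f$ up to a polynomial of degree at most $r$. The data fix this polynomial. Indeed, the difference of two candidates is $(1-x^2)^dP_0$ with $\deg P_0\le r-2d<N$. It is orthogonal to $P_0$, so $P_0=0$.

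The last assertion is the case $d=0$, with $m$ replaced by $\max(m,m_0)$. \qed

\medskip
For $d=0$ this is the integration by parts familiar from Rodrigues' formula. It works equally for the projection with respect to any Jacobi weight $(1-x)^\alpha(1+x)^\beta$, $\alpha,\beta>-1$, on multiplying $\Lambda$ and $\phi$ by that weight. In particular, Chebyshev coefficients may serve as the data.

\subsection{Proof of Theorem \ref{th:lower}}

Let $k=\lceil\pi/\Delta\rceil-1$. Then $k\Delta<\pi$ and $2km>n+1$. For small $a>0$, the sets
\[
X=\{\cos((j-\tfrac12)\Delta)\}_{j=1}^k,\qquad\tilde X=\{\cos((j-\tfrac12)\Delta+a)\}_{j=1}^k
\]
are disjoint and $\Delta$-separated. The truncated power basis shows that $\mathcal S_{r,m}(X)+\mathcal S_{r,m}(\tilde X)$ has dimension $r+1+2km>N+1+2d$. The data consist of $N+1+2d$ linear functionals, so they all vanish on some nonzero element $f-\tilde f$ of this space. \qed

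\section{Recasting the recovery problem}

The dual of \eqref{eq:TV} maximizes $\Re\langle\Lambda,P\rangle$ over $P\in V_n$, subject to $|\D(P\circ\cos)|\le1$. Write $P(\cos t)=\sum_{|l|\le n}\hat p_le^{ilt}$, and let $\Gamma$ be the matrix with entries $\Gamma_{lk}=A_k(i\ell l)\,\hat p_l$. By \cite[Proposition 2.4]{FG}, the constraint holds if and only if some Hermitian matrix $H$ satisfies
\[
\begin{pmatrix}H&\Gamma\\\Gamma^*&I\end{pmatrix}\succeq0,\qquad\sum_lH_{l,l+j}=\delta_{j0}\quad(0\le j\le2n).
\]
So the dual is a semidefinite program of size $2n+1+m$. For every optimal $P$, the trigonometric polynomial $1-|\D(P\circ\cos)|^2$ vanishes on the support of $\mu_\Lambda$.

Penalizing each derivative order separately would fail at every separation. For $m=2$, suppose that we minimize $\|\mu_0\|_{TV}+\alpha\|\mu_1\|_{TV}$, with $\alpha>0$, given the values $\int Q\,d\mu_0+\int Q'\,d\mu_1$ for $Q=P\circ\cos$. If $\mu_0=\mu_1=\delta_{t_1}$ were optimal, duality would give a real $Q$ with $|Q|\le1$, $Q(t_1)=1$ and $Q'(t_1)=\alpha$. This is impossible.

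Nor can the weight in the proof of Theorem \ref{th:main} be dropped. Let $m=1$ and $d=0$. Suppose that a spline with a single knot $\cos t_1$ minimizes the unweighted TV norm of the $(r+1)$-st derivative among functions with its projection. Duality gives a polynomial $\phi=(1-x^2)^{r+1}P$, $P\in V_n$, with $\max_{[-1,1]}|\phi|=|\phi(\cos t_1)|=1$. Now $\phi\circ\cos$ has degree at most $N+r+1$ and a zero of order $2r+2$ at the origin. Bernstein's inequality and Taylor's formula give
\[
1\le\frac{((N+r+1)t_1)^{2r+2}}{(2r+2)!},\qquad\text{so}\qquad t_1\ge\frac{2(r+1)}{e(N+r+1)} .
\]
Without the weight, the knots must therefore keep a Chebyshev distance of order $r/N$ from the endpoints. With it, any distance greater than $1.26\pi/(N-r)$ suffices.

\begin{thebibliography}{99}

\bibitem{BY} D.~Batenkov and Y.~Yomdin, Algebraic Fourier reconstruction of piecewise smooth functions, \emph{Math. Comp.} 81 (2012), 277--318.

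\bibitem{BDF} T.~Bendory, S.~Dekel and A.~Feuer, Exact recovery of non-uniform splines from the projection onto spaces of algebraic polynomials, \emph{J. Approx. Theory} 182 (2014), 7--17.

\bibitem{BO} B.~Berndtsson and J.~Ortega-Cerd\`a, On interpolation and sampling in Hilbert spaces of analytic functions, \emph{J. Reine Angew. Math.} 464 (1995), 109--128.

\bibitem{CFG} E.~J.~Cand\`es and C.~Fernandez-Granda, Towards a mathematical theory of super-resolution, \emph{Comm. Pure Appl. Math.} 67 (2014), 906--956.

\bibitem{dCG} Y.~De Castro and F.~Gamboa, Exact reconstruction using Beurling minimal extrapolation, \emph{J. Math. Anal. Appl.} 395 (2012), 336--354.

\bibitem{dCM} Y.~De Castro and G.~Mijoule, Non-uniform spline recovery from small degree polynomial approximation, \emph{J. Math. Anal. Appl.} 430 (2015), 971--992.

\bibitem{Eck} K.~S.~Eckhoff, Accurate reconstructions of functions of finite regularity from truncated Fourier series expansions, \emph{Math. Comp.} 64 (1995), 671--690.

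\bibitem{FG} C.~Fernandez-Granda, Super-resolution of point sources via convex programming, \emph{Inf. Inference} 5 (2016), 251--303; arXiv:1507.07034.

\bibitem{Hor} L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

\bibitem{Kv} G.~Kvernadze, Approximation of the discontinuities of a function by its classical orthogonal polynomial Fourier coefficients, \emph{Math. Comp.} 79 (2010), 2265--2285.

\bibitem{PP} C.~Poon and G.~Peyr\'e, Super-resolved Lasso, preprint, 2023.

\bibitem{VMB} M.~Vetterli, P.~Marziliano and T.~Blu, Sampling signals with finite rate of innovation, \emph{IEEE Trans. Signal Process.} 50 (2002), 1417--1428.

\end{thebibliography}

\end{document}
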